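# Optimal condition numbers of FETI-DP preconditioners for three-dimensional Stokes equations on cubic subdomains without flux constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FETI-DP algorithm of Tu and Li [*SIAM J. Numer. Anal.*, 53 (2015), pp. 720–742] solves the Stokes equations with continuous pressures, using only the vertex and edge coarse space of scalar elliptic problems. The best condition numbers attainable with this coarse space are determined for two classes of preconditioners. The analysis is for $Q_2$–$Q_1$ elements on uniform meshes with $H/h\ge4$, and for domains tiled by boxes with four to seven cubic subdomains per side. Let $\ell=1+\log(H/h)$ and let $\beta$ be the discrete inf-sup constant of the whole domain. Up to absolute constants, the Dirichlet preconditioner has condition number $\ell^2\beta^{-2}$, so its known bound is sharp on every such domain. The lumped preconditioner has condition number $\ell(H/h+\beta^{-2})$, which improves its known bound and is asymptotically the smaller of the two on slender domains. The optimum over all preconditioners whose multiplier block is a sum of positive semi-definite subdomain contributions is $\ell(\ell+\beta^{-2})$. It is attained by adding a rank-one term per subdomain to the Dirichlet preconditioner. The optimum over all block diagonal preconditioners is $1+(h/H)\beta^{-2}$, so none of them is robust in the shape of the domain.

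**Keywords** domain decomposition, incompressible Stokes, FETI-DP, lower bounds, inf-sup constant

**AMS** 65F10, 65N30, 65N55

## 1 Introduction

Dual-primal domain decomposition methods for incompressible flow were first developed for discontinuous pressures. In the FETI-DP algorithm of Li [9] and the BDDC algorithm of Li and Widlund [11], the coarse space is chosen so that the dual velocities have no net flux through any subdomain boundary. These flux constraints enlarge the coarse problem. Kim, Lee, and Park [8] showed that they can be omitted when a lumped preconditioner is used.

Li and Tu [10, 16] admitted continuous pressures by iterating on the interface pressures together with the Lagrange multipliers. Block diagonal preconditioners for such systems were developed further by Widlund, Zampini, Scacchi, and Pavarino [18]. In [17], Tu and Li proved that the flux constraints can be omitted for the Dirichlet preconditioner as well. Let $H$ and $h$ be the subdomain and element sizes, and put $m=H/h$ and $\ell=1+\log m$. With vertex and edge constraints in three dimensions, their bounds for the Dirichlet and lumped preconditioners are

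$$
\kappa_D\le C\,\ell^2\beta^{-2},\qquad \kappa_L\le C\,m\ell\,\beta^{-2}. \tag{1.1}
$$

Their proof uses a Stokes problem on the whole domain, and $\beta$ is the global inf-sup constant.

On a fixed domain the factor $\beta^{-2}$ is harmless, but it is large on elongated and on perforated domains [5, 6, 13, 19]. Sogn and Takacs [14] obtained a two-dimensional bound that involves only subdomain inf-sup constants, using flux constraints and pressures that are discontinuous across the interface. This raises the question of what the omission of the flux constraints costs, and whether a better preconditioner can recover it. Lower bounds for substructuring methods are known for scalar elliptic problems; see Brenner and He [4] and the survey [3]. They concern particular preconditioners and involve no inf-sup constant.

In this paper, we answer the question for the $Q_2$–$Q_1$ discretization used in the experiments of [17]. The meshes are uniform with $m\ge4$, and the domain is tiled by boxes with four to seven cubic subdomains per side. On every such domain, with absolute constants in both directions,

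$$
\kappa_D\simeq \ell^2\beta^{-2},\qquad \kappa_L\simeq \ell\,(m+\beta^{-2}).
$$

Thus the first bound in (1.1) is sharp, and the second is too large by a factor of order $\min\{m,\beta^{-2}\}$. When $\beta^{-2}\ge m$, the usual ranking is reversed: $\kappa_D/\kappa_L$ is of order $\ell$.

We then optimize over the preconditioner. If its multiplier block is a sum of positive semi-definite subdomain contributions, the best possible order is $\ell(\ell+\beta^{-2})$, whatever the other blocks are. A rank-one correction of the Dirichlet preconditioner on each subdomain attains it. If the preconditioner is only required to be block diagonal, the best possible order is $1+1/(m\beta^2)$. This last lower bound persists under additional primal constraints, as long as one face inside each box is left unconstrained. It disappears when the flux constraints are imposed. All these results concern eigenvalues; we do not prove lower bounds on iteration counts.

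Sections 2 and 3 describe the discretization and the reduced system. Section 4 contains preliminary estimates, and Section 5 introduces the preconditioners. Test vectors are constructed in Section 6 and used in Section 7 to prove the condition number bounds. Section 8 gives two examples.

## 2 Finite element discretization

Let $\Omega\subset\mathbb R^3$ be a connected Lipschitz polyhedron composed of $N$ cubes $\Omega_i$, the subdomains, from a lattice of spacing $H$. The spectra studied below are invariant under dilation, so we take $H=1$. Each subdomain is divided into $m^3$ cubic elements of side $h=1/m$. The following assumption is made throughout.

**Assumption 1.** *We have $m\ge4$, and the subdomains are partitioned into $n$ blocks $K$. Each block is a rectangular box with between four and seven subdomains in every direction.*

Any domain assembled from non-overlapping boxes with at least four subdomains in each direction can be partitioned in this way. The letters $c$ and $C$ denote positive absolute constants. In particular, they do not depend on $\Omega$. We write $a\simeq b$ for $ca\le b\le Ca$. Note that $\ell\le m$.

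We consider the Stokes equations with zero velocity on $\partial\Omega$. The velocity space $W\subset H^1_0(\Omega)^3$ consists of continuous piecewise triquadratic functions, and the pressure space $Q$ of continuous piecewise trilinear functions. For velocities that may jump between subdomains, and $q\in L^2(\Omega)$, set

$$
|w|_1^2=\sum_{i=1}^N|w|^2_{H^1(\Omega_i)},\qquad b(w,q)=-\sum_{i=1}^N\int_{\Omega_i}q\,\nabla\cdot w .
$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean ones. A finite element function is identified with its vector of nodal values. We have $|b(w,q)|\le\sqrt3\,|w|_1\|q\|$.

For $q\in Q$ define

$$
|q|_S=\max_{0\ne v\in W}\frac{b(v,q)}{|v|_1}.
$$

Its square is the quadratic form of the pressure Schur complement, and it vanishes only on constants. Let $0<\beta_1^2\le\beta_2^2\le\dots\le1$ be the eigenvalues of $|q|_S^2$ relative to $\|q\|^2$ on the pressures of zero mean. Then $\beta=\beta_1$ is the discrete inf-sup constant. The span of the first $k$ eigenfunctions is denoted by $\mathcal E_k$.

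## 3 Domain decomposition and the reduced system

We recall the algorithm of [17] in a form that does not depend on a choice of basis. The interface $\Gamma$ is the union of the closed faces shared by two subdomains. We split $Q=Q_I\oplus Q_\Gamma$ according to whether a node lies on $\Gamma$, and write $q_\Gamma$ for the second component of $q$.

The partially assembled space $\widetilde W$ consists of the subdomain-wise finite element velocities that vanish on $\partial\Omega$ and have common values at the subdomain vertices and common mean values over the subdomain edges. On this space $|\cdot|_1$ is a norm. The vector $B_\Delta w$ lists the jumps $w^{(i)}(x)-w^{(j)}(x)$, for all interface nodes $x$ and all pairs of subdomains sharing $x$. The kernel of $B_\Delta$ is $W$. Put $\Lambda=B_\Delta\widetilde W$, $X=Q_\Gamma\oplus\Lambda$, and

$$
\widetilde W_0=\{w\in\widetilde W:\ b(w,q)=0\ \text{ for all }q\in Q_I\}.
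$$

For $w\in\widetilde W_0$, define $B_Cw=(g,\mu)\in X$ by

$$
\langle g,q_\Gamma\rangle=b(w,q)\quad\text{for all }q\in Q,\qquad \mu=B_\Delta w .
$$

Elimination of the velocities and the interior pressures leaves a system for the interface pressures and the multipliers. Its matrix $G$ is symmetric positive semi-definite and satisfies [17, Sections 4 and 7]

$$
\langle Gx,x\rangle=\max_{0\neq w\in\widetilde W_0}\frac{\langle B_Cw,x\rangle^2}{|w|_1^2},\qquad x\in X.
$$

Hence the range of $G$ is $R_G=B_C\widetilde W_0$. On $R_G$, the quadratic form of the pseudoinverse of $G$ is the square of

$$
\|y\|_*=\min\{|w|_1:\ w\in\widetilde W_0,\ B_Cw=y\}.
$$

A preconditioner is a symmetric positive definite operator $M^{-1}$ on $X$. We denote the nonzero eigenvalues of $M^{-1}G$ by $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$, and set $\kappa=\lambda_{\max}/\lambda_1$. They are also the nonzero eigenvalues of $G^{1/2}M^{-1}G^{1/2}$. The substitution $y=G^{1/2}x$ shows that they are the min-max values of

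$$
\mathcal R(y)=\frac{\langle M^{-1}y,y\rangle}{\|y\|_*^2},\qquad 0\ne y\in R_G. \tag{3.1}
$$

Additional primal constraints replace $\widetilde W$ by a space $\widetilde W'$ with $W\subset\widetilde W'\subset\widetilde W$, and $\Lambda$ by $\Lambda'=B_\Delta\widetilde W'$. Every function in $\widetilde W$ with jump in $\Lambda'$ belongs to $\widetilde W'$. Therefore the new reduced matrix $G'$ has range

$$
R_{G'}=R_G\cap(Q_\Gamma\oplus\Lambda'), \tag{3.2}
$$

and (3.1) applies on this range with the same norm $\|\cdot\|_*$.

## 4 Preliminary results

Let $\bar q_D$ denote the mean of $q$ over a set $D$. The first lemma is the inf-sup stability of the $Q_2$–$Q_1$ element on brick meshes [1, 20], applied to finitely many shapes.

**Lemma 1.** *Let $D\subset\Omega$ be a box made of at most seven subdomains in each direction, and let $W(D)=W\cap H_0^1(D)^3$. Then*

$$
\|q-\bar q_D\|_{L^2(D)}\le C\max_{0\ne v\in W(D)}\frac{b(v,q)}{|v|_1}\qquad\text{for all }q\in Q.
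$$

We also use its dual form. If a linear functional $f$ on a subspace of $Q|_D$ satisfies $|f(q)|\le\gamma\|q-\bar q_D\|_{L^2(D)}$, then $f=b(v,\cdot)$ on that subspace for some $v\in W(D)$ with $|v|_1\le C\gamma$.

Let $\Pi$ and $\Pi_0$ be the $L^2$ projections onto the functions that are constant on each block and on each subdomain, respectively. Let $\Sigma$ be the union of the elements that touch the boundary of their subdomain. It occupies at most the fraction $6/m$ of each subdomain. For a subdomain face $F$, let $q_F$ be the arithmetic mean of $q$ over the $(m+1)^2$ pressure nodes of $\overline F$.

**Lemma 2.** *For all $q\in Q$,*

$$
\|q-\Pi_0q\|\le\|q-\Pi q\|\le C|q|_S, \tag{4.1}
$$

$$
h^3|q_\Gamma|^2\le C\|q\|_{L^2(\Sigma)}^2\le C\left(|q|_S^2+m^{-1}\|q\|^2\right). \tag{4.2}
$$

*If $D$ is a subdomain or a block and $F\subset\overline D$, then*

$$
(q_F-\bar q_D)^2\le Cm\,\|q-\bar q_D\|^2_{L^2(D)}. \tag{4.3}
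$$

*Proof.* For (4.1) we sum local inf-sup conditions, as in [2]. Lemma 1 gives $v_K\in W(K)$ with $|v_K|_1=\|q-\bar q_K\|_{L^2(K)}$ and $b(v_K,q)\ge c|v_K|_1^2$. Their sum $v$ satisfies $|v|_1=\|q-\Pi q\|$ and $b(v,q)\ge c|v|_1^2$.

On an element, the squared $L^2$ norm of a pressure is equivalent to $h^3$ times the sum of its squared nodal values. This gives the first inequality in (4.2). The second follows from (4.1) and $\|\Pi q\|^2_{L^2(\Sigma)}\le6m^{-1}\|q\|^2$. Finally,

$$
(q_F-\bar q_D)^2\le\frac1{(m+1)^{2}}\sum_{x\in\overline F}(q(x)-\bar q_D)^2\le \frac{C}{m^{2}h^{3}}\|q-\bar q_D\|^2_{L^2(D)}.\qquad\Box
$$

The next lemma is a two-sided version of the splitting used in [17, Lemma 11].

**Lemma 3.** *Let $y=(g,\mu)\in X$, let $u\in\widetilde W$ satisfy $B_\Delta u=\mu$, and put*

$$
r(q)=\langle g,q_\Gamma\rangle-b(u,q),\qquad q\in Q.
$$

*Then $y\in R_G$ if and only if $r(1)=0$. In that case*

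$$
\left|\ \|y\|_*-\max_{|q|_S\ne0}\frac{r(q)}{|q|_S}\ \right|\le|u|_1, \tag{4.4}
$$

$$
h^{-3}|g|^2\le C\|y\|_*^2. \tag{4.5}
$$

*Proof.* A function $w$ belongs to $\widetilde W_0$ and satisfies $B_Cw=y$ exactly when $v=w-u$ belongs to $W$ and $b(v,\cdot)=r$ on $Q$. Such a $v$ exists exactly when $r(1)=0$. The least possible value of $|v|_1$ is then the maximum in (4.4), and the triangle inequality gives (4.4).

For any such $w$, regard $g$ as a function in $Q_\Gamma$. Then $|g|^2=b(w,g)\le Ch^{3/2}|w|_1|g|$, which proves (4.5). $\Box$

## 5 Jump operators and preconditioners

For $\mu=B_\Delta w$, let $B_{\Delta,D}^T\mu$ be the interface function whose value at a node $x$ of $\partial\Omega_i$ is $w^{(i)}(x)$ minus the average of $w^{(j)}(x)$ over the subdomains sharing $x$. This value depends only on the entries of $\mu$ at $x$. The function has zero vertex values, zero edge means, and jump $\mu$.

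Let $E_L\mu\in\widetilde W$ be its extension by zero nodal values, and let $E_D\mu\in\widetilde W$ be its discrete harmonic extension. Its net flux out of $\Omega_i$ is

$$
\phi_i(\mu)=\int_{\Omega_i}\nabla\cdot E_L\mu=\int_{\Omega_i}\nabla\cdot E_D\mu .
$$

Write $\phi=(\phi_1,\dots,\phi_N)$. Since $E_L\mu$ is supported in $\Sigma$, the Cauchy–Schwarz inequality gives

$$
|\phi(\mu)|^2\le3|E_D\mu|_1^2,\qquad |\phi(\mu)|^2\le Cm^{-1}|E_L\mu|_1^2. \tag{5.1}
$$

The following estimates are [17, Lemmas 7 and 8]; see also [12] and [15, Section 6.4]. They are sums of scalar estimates on neighboring subdomains, so their constants do not depend on $\Omega$.

**Lemma 4.** *For all $w\in\widetilde W_0$,*

$$
|E_DB_\Delta w|_1^2\le C\ell^2|w|_1^2,\qquad|E_LB_\Delta w|_1^2\le Cm\ell\,|w|_1^2 .
$$

Let $\alpha>0$ and $0\le\tau\le m$. For $y=(g,\mu)$, define

$$
\begin{aligned}
\langle M_L^{-1}y,y\rangle&=\alpha h^{-3}|g|^2+|E_L\mu|_1^2,\\
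\langle M_\tau^{-1}y,y\rangle&=\alpha h^{-3}|g|^2+|E_D\mu|_1^2+\tau|\phi(\mu)|^2 .
\end{aligned}
$$

Then $M_L^{-1}$ and $M_0^{-1}$ are the lumped and Dirichlet preconditioners of [17]. The additional term has rank one on each subdomain and requires no further solve. For general $H$, its weight is $\tau H^{-3}$.

One could also use discrete Stokes extensions. Let $E_S\mu$ be the function of least energy in $\widetilde W_0$ with interface values $B^T_{\Delta,D}\mu$, and define $M_S^{-1}$ by replacing $E_L$ with $E_S$ in $M_L^{-1}$. The next lemma shows that this is equivalent to taking $\tau=m$.

**Lemma 5.** *For every $\mu\in\Lambda$, the extension $E_S\mu$ exists, and*

$$
|E_S\mu|_1^2\simeq|E_D\mu|_1^2+m|\phi(\mu)|^2 .
$$

*Proof.* Let $q\in Q_I$ be supported in $\overline\Omega_i$. It vanishes on an interface face of $\Omega_i$, so (4.3) gives $|\bar q_{\Omega_i}|\le C\sqrt m\,\|q-\bar q_{\Omega_i}\|_{L^2(\Omega_i)}$. Hence

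$$
|b(E_D\mu,q)|\le C\left(|E_D\mu|_{H^1(\Omega_i)}+\sqrt m\,|\phi_i(\mu)|\right)\|q-\bar q_{\Omega_i}\|_{L^2(\Omega_i)}.
$$

The dual form of Lemma 1 represents this functional by some $v_i\in W(\Omega_i)$. Then $E_D\mu-\sum_iv_i$ belongs to $\widetilde W_0$, which proves existence and the upper bound.

Conversely, $|E_S\mu|_1\ge|E_D\mu|_1$. Since $E_S\mu\in\widetilde W_0$, we have $\phi_i(\mu)=\int_{\Omega_i}1_\Gamma\,\nabla\cdot E_S\mu$, where $1_\Gamma$ is the interface component of the pressure $1$. This function takes values in $[0,1]$ and is supported in $\Sigma$. Thus $|\phi(\mu)|^2\le Cm^{-1}|E_S\mu|_1^2$. $\Box$

We consider two classes of preconditioners. We call $M^{-1}$ *block diagonal* if it does not couple $Q_\Gamma$ with $\Lambda$. We call it *subdomain-wise* if

$$
\langle M^{-1}(0,\mu),(0,\mu)\rangle=\sum_{i=1}^Nt_i(\mu),\qquad\mu\in\Lambda, \tag{5.2}
$$

where each $t_i$ is a positive semi-definite quadratic form that depends only on the entries of $\mu$ at the nodes of $\partial\Omega_i$. Condition (5.2) allows arbitrary subdomain extensions, inexact subdomain solvers, and arbitrary scalings on faces and edges. It does not restrict the pressure block or the off-diagonal blocks. The preconditioners $M_L^{-1}$, $M_\tau^{-1}$, and $M_S^{-1}$ belong to both classes.

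## 6 Test vectors

In each block $K$, fix two subdomains $\omega_K$ and $\omega_K'=\omega_K+e_1$ whose closures lie in the interior of $K$. Let $F_K$ be their common open face. A velocity defined on one subdomain is understood to be zero on all the others. We write $a=(a_K)$ for a vector in $\mathbb R^n$.

We begin with two families of oscillatory vectors.

**Lemma 6.** *For $M_L^{-1}$ and $M_\tau^{-1}$, there is an $n$-dimensional subspace of $R_G$ on which $\mathcal R\simeq\alpha$, and another on which $\mathcal R\le C$.*

*Proof.* Choose two pressure nodes in each $F_K$. Let $g$ have the entries $a_K$ and $-a_K$ at these nodes, and zero elsewhere. Subtracting $\bar q_K$ from $q$ at both nodes and using (4.1), we find

$$
|\langle g,q_\Gamma\rangle|\le Ch^{-3/2}|g|\,\|q-\Pi q\|\le Ch^{-3/2}|g|\,|q|_S .
$$

Lemma 3 with $u=0$ gives $(g,0)\in R_G$ and $\|(g,0)\|_*^2\simeq h^{-3}|g|^2$. This is the first subspace.

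Next, choose a mesh square in each $F_K$, and let $\psi_K$ be the restriction to $\omega_K$ of the triquadratic nodal basis function of its center. Put $u=\sum_Ka_K\psi_Ke_2$ and $\mu=B_\Delta u$. The jump is tangential, so $b(u,1)=0$, $(0,\mu)\in R_G$, and $\phi(\mu)=0$. Also $|E_D\mu|_1^2\le|E_L\mu|_1^2\le Ch|a|^2$.

If $B_\Delta w=\mu$, the jump of $w$ has size $|a_K|$ at the center of the square and is zero at its corners. On one of the two adjacent elements, $w$ therefore varies by at least $|a_K|/2$ and has energy at least $cha_K^2$. Hence $\|(0,\mu)\|_*^2\ge ch|a|^2$. $\Box$

To produce a net flux at bounded cost, identify $\omega_K$ with $(0,1)^3$ and put

$$
z_K=36\,x_1\,x_2(1-x_2)\,x_3(1-x_3)\,e_1\quad\text{on }\omega_K .
$$

Then $z_K\in\widetilde W$, $b(z_K,1)=-1$, and $|z_K|_1\le C$. For $\mu=\sum_Ka_KB_\Delta z_K$, the function $B^T_{\Delta,D}\mu$ equals $\pm a_Kz_K/2$ on the two sides of $F_K$ and vanishes elsewhere. Thus

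$$
|E_D\mu|_1^2+|\phi(\mu)|^2\le C|a|^2,\qquad|E_L\mu|_1^2\le Cm|a|^2. \tag{6.1}
$$

The first bound follows by comparison with $z_K$ and its mirror image. For the second, each face contributes $2m^2$ elements of energy at most $Cha_K^2$.

The next lemma constructs a jump that requires energy of order $\ell$. On the boundary of any one subdomain, however, it coincides with the jump of a divergence free velocity of energy $O(1/\ell)$. The logarithmic profile used is the familiar extremal function for discrete Sobolev inequalities.

**Lemma 7.** *Fix $e\in\{e_1,e_2\}$. For every block there are $w_K,w_K'\in\widetilde W_0$ and $u_K\in\widetilde W$ such that, with $\mu_K=B_\Delta u_K$, the following hold.*

*(a) $b(w_K,q)=b(w_K',q)=0$ for all $q\in Q$, and $|w_K|_1^2+|w_K'|_1^2\le C/\ell$.*

*(b) $\mu_K$ vanishes at all nodes outside $F_K$. It agrees with $B_\Delta w_K'$ at the nodes of $\partial\omega_K$, and with $B_\Delta w_K$ at the nodes of $\partial\omega_K'$.*

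*(c) $u_K$ is the restriction of $2E_DB_\Delta w_K'$ to $\omega_K$. It satisfies $b(u_K,1)=-e\cdot e_1$ and $|u_K|_1^2\le C\ell$.*

*(d) If $w\in\widetilde W$ and $B_\Delta w=\sum_Ka_K\mu_K$, then $|w|_1^2\ge c\ell|a|^2$.*

*Proof.* On the unit cube, let $d$ be the distance to the union of the twelve edges. Let $\theta_0$ be the piecewise trilinear interpolant of $\ell^{-1}\log(1+d/h)$. It has the symmetries of the cube, vanishes on the edges, and takes values in $[0,1]$.

On an element, the partial derivatives of $\theta_0$ are convex combinations of difference quotients of the interpolated function. Hence $|\nabla\theta_0|\le C\ell^{-1}(h+d)^{-1}$. Cylindrical coordinates about each edge give

$$
|\theta_0|^2_{H^1}\le\frac C{\ell^2}\int_0^{\sqrt2}\frac{t\,dt}{(h+t)^2}\le\frac C\ell .
$$

If $x$ lies on a face, the corners $x'$ of a mesh square containing $x$ satisfy $d(x')\ge d(x)-h$. Therefore

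$$
\theta_0(x)\ge\ell^{-1}\log(d(x)/h)\quad\text{on each face}. \tag{6.2}
$$

Since $m\ge4$, this is at least $\ell^{-1}\log(m/3)\ge c$ where $d\ge1/3$. The integral of $\theta_0$ over a face thus lies in $[c,1]$. Let $\theta$ be $\theta_0$ divided by this integral. It also satisfies (6.2), and $|\theta|_{H^1}^2\le C/\ell$.

Place $\theta e$ on $\omega_K$. By symmetry, its divergence has zero mean. By the dual form of Lemma 1, we can subtract a function in $W(\omega_K)$ of energy at most $C/\ell$ so that the result $w_K$ satisfies $b(w_K,\cdot)=0$ on $Q$. Construct $w_K'$ in the same way from $-\theta e$ on $\omega_K'$. Both functions vanish on all subdomain edges and on $\partial\Omega$, so they belong to $\widetilde W_0$. This proves (a).

Define $u_K$ as in (c). Its boundary values are $\theta e$ on $F_K$ and zero on the rest of $\partial\omega_K$. This gives $b(u_K,1)=-e\cdot e_1$, and the energy bound follows from Lemma 4 and (a). The functions $u_K$, $w_K$, and $w_K'$ have the same jump $\theta e$ across $F_K$, and no jump at edge nodes. Since $\partial\omega_K\cap\partial\omega_K'=\overline F_K$, (b) follows.

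For (d), choose an edge of $F_K$. Consider the circles of radius $t\in(h,1/3)$ that are centered on the middle third of this edge and lie in planes perpendicular to it. Each circle lies in $K$ and crosses four faces. The function $w$ is continuous across three of them. Across $F_K$ its jump has size at least $|a_K|\ell^{-1}\log(t/h)$, by (6.2). Integration along the circle and the Cauchy–Schwarz inequality give

$$
a_K^2\,\ell^{-2}\log^2(t/h)\le2\pi t\oint|\nabla w|^2\,ds .
$$

Integrating over all these circles, we find that the energy of $w$ in $K$ is at least

$$
\frac{a_K^2}{6\pi\ell^2}\int_h^{1/3}\log^2(t/h)\,\frac{dt}t=\frac{a_K^2\log^3(m/3)}{18\pi\ell^2}\ge c\,\ell\,a_K^2.\qquad\Box
$$

The last family is built from the eigenfunctions of Section 2. Suppose that $\rho\ge1$ and that functions $\xi_K\in\widetilde W$ are given with

$$
\xi_K=0\text{ on the subdomains outside }K,\qquad b(\xi_K,1)=-1,\qquad|\xi_K|_1^2\le\rho. \tag{6.3}
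$$

For $q\in Q$, put $a_K=\int_Kq$, and define $g(q)\in Q_\Gamma$ and $u(q)\in\widetilde W$ by

$$
\langle g(q),p_\Gamma\rangle=\sum_Ka_K\,p_{F_K}\quad(p\in Q),\qquad u(q)=\sum_Ka_K\xi_K .
$$

Both depend linearly on $q$. Each creates a mass defect $a_K$ in the block $K$, the first through the divergence equations and the second through a jump. Since the blocks have bounded volume,

$$
|a|\le C\|q\|,\qquad h^{-3}|g(q)|^2\le Cm\|q\|^2,\qquad|u(q)|_1^2\le C\rho\|q\|^2. \tag{6.4}
$$

Either defect alone must be balanced by a flow through the whole domain, whereas their difference can be balanced locally.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. For $q\in\mathcal E_k$, the vectors $(g(q),0)$ and $(0,B_\Delta u(q))$ belong to $R_G$, and*

*(a) $\|(g(q),0)\|_*\ge\|q\|/(4\beta_k)$ if $m\beta_k^2\le c_0$;*

*(b) $\|(0,B_\Delta u(q))\|_*\ge\|q\|/(4\beta_k)$ if $\rho\beta_k^2\le c_0$;*

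*(c) $\|(g(q),-B_\Delta u(q))\|_*^2\le C(m+\rho)\|q\|^2$.*

*Proof.* For $p\in Q$ we have $\sum_Ka_K\bar p_K=(\Pi q,\Pi p)=-b(u(q),\Pi p)$. By (4.1), (4.3), and (6.4),

$$
\begin{aligned}
|\langle g(q),p_\Gamma\rangle-(\Pi q,\Pi p)|&\le C\sqrt m\,\|q\|\,|p|_S,\\
|b(u(q),p)+(\Pi q,\Pi p)|&\le C\sqrt\rho\,\|q\|\,|p|_S .
\end{aligned} \tag{6.5}
$$

Take $p=1$. Since $q$ has zero mean, Lemma 3 shows that both vectors belong to $R_G$.

Now take $p=q\ne0$. We have $|q|_S\le\beta_k\|q\|$, so (4.1) gives $\|\Pi q\|^2\ge(1-C\beta_k^2)\|q\|^2$. If $c_0$ is small enough, (6.5) yields $\langle g(q),q_\Gamma\rangle\ge\|q\|^2/2$ in case (a), and $-b(u(q),q)\ge\|q\|^2/2$ in case (b). Then (4.4) gives (a). It also gives

$$
\|(0,B_\Delta u(q))\|_*\ge\left(\frac1{2\beta_k}-C\sqrt\rho\right)\|q\|,
$$

which implies (b) for small $c_0$.

For (c), apply Lemma 3 with $u=-u(q)$. Then $r(p)=\langle g(q),p_\Gamma\rangle+b(u(q),p)$, and the terms $(\Pi q,\Pi p)$ in (6.5) cancel. Thus $|r(p)|\le C\sqrt{m+\rho}\,\|q\|\,|p|_S$, and (c) follows from (4.4) and (6.4). $\Box$

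In cases (a) and (b), the corresponding linear map from $\mathcal E_k$ to $R_G$ is injective. Its image therefore has dimension $k$.

## 7 Condition number bounds

We first determine the largest eigenvalue and the $n$ smallest nonzero eigenvalues for the preconditioners of Section 5.

**Theorem 1.** *Let Assumption 1 hold, and let $\alpha>0$, $0\le\tau\le m$, and $1\le k\le n$. The eigenvalues of $M_\tau^{-1}G$ satisfy*

$$
\lambda_{\max}\simeq\alpha+\ell^2+\tau\ell,\qquad
\frac1{\lambda_k}\simeq1+\frac1{(1+\tau)\beta_k^2}+\frac1\alpha\left(1+\frac1{m\beta_k^2}\right). \tag{7.1}
$$

*The same relations, with $\tau$ replaced by $m$, hold for $M_L^{-1}G$ and $M_S^{-1}G$.*

*Proof.* By Lemma 5, it suffices to treat $M_\tau^{-1}$ and $M_L^{-1}$. For the latter, $\tau$ stands for $m$.

*Upper bound for $\lambda_{\max}$.* Let $y=(g,\mu)\in R_G$. Lemma 4 and (5.1) give

$$
|E_D\mu|_1^2\le C\ell^2\|y\|_*^2,\qquad|E_L\mu|_1^2\le Cm\ell\|y\|_*^2,\qquad|\phi(\mu)|^2\le C\ell\|y\|_*^2 .
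$$

The pressure term is bounded by (4.5).

*Lower bound for $\lambda_{\max}$.* Lemma 6 gives $\lambda_{\max}\ge c\alpha$. Take $e=e_1$ in Lemma 7 and $y=B_Cw_K'=(0,\mu)$. Then $\|y\|_*^2\le C/\ell$, while parts (c) and (d) give $|E_D\mu|_1^2\ge|u_K|_1^2/4\ge c\ell$. The entry of $\phi(\mu)$ belonging to $\omega_K$ is $1/2$, so $|E_L\mu|_1^2\ge cm$ by (5.1). For both preconditioners, $\mathcal R(y)\ge c(\ell^2+\tau\ell)$.

*Lower bound for $\lambda_k$.* For $y=(g,\mu)\in R_G$, apply Lemma 3 with $u=E_D\mu$ or $u=E_L\mu$, respectively. The functional $r$ depends linearly on $y$. Restrict $y$ to the subspace, of codimension at most $k-1$, for which $r$ vanishes on $\mathcal E_{k-1}$. The maximum in (4.4) can then be taken over pressures orthogonal to the constants and to $\mathcal E_{k-1}$. These satisfy $\|q\|\le|q|_S/\beta_k$.

Since $E_L\mu$ is supported in $\Sigma$, (4.2) gives

$$
\begin{aligned}
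\langle g,q_\Gamma\rangle^2&\le C\left(1+\frac1{m\beta_k^2}\right)h^{-3}|g|^2\,|q|_S^2,\\
b(E_L\mu,q)^2&\le C\left(1+\frac1{m\beta_k^2}\right)|E_L\mu|_1^2\,|q|_S^2 .
\end{aligned}
$$

For the harmonic extension, write

$$
b(E_D\mu,q)=b(E_D\mu,q-\Pi_0q)-\sum_i\phi_i(\mu)\,\bar q_{\Omega_i}. \tag{7.2}
$$

By (5.1), $(1+\tau)|\phi(\mu)|^2\le3\left(|E_D\mu|_1^2+\tau|\phi(\mu)|^2\right)$. Together with (4.1), this gives

$$
b(E_D\mu,q)^2\le C\left(1+\frac1{(1+\tau)\beta_k^2}\right)\left(|E_D\mu|_1^2+\tau|\phi(\mu)|^2\right)|q|_S^2 .
$$

By (4.4), $1/\mathcal R(y)$ is bounded on the chosen subspace by $C$ times the last expression in (7.1). The min-max principle gives the same bound for $1/\lambda_k$.

*Upper bound for $\lambda_k$.* We must show that

$$
\lambda_k\le C\min\{1,\ \alpha,\ \alpha m\beta_k^2,\ (1+\tau)\beta_k^2\}.
$$

The first two bounds follow from Lemma 6, since $k\le n$.

If $m\beta_k^2\le c_0$, then Lemma 8(a) and (6.4) give $\mathcal R\le C\alpha m\beta_k^2$ on a subspace of dimension $k$. Otherwise the third bound follows from the second.

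For the fourth, take $\xi_K=z_K$, so that $\rho$ is an absolute constant. If $\rho\beta_k^2\le c_0$, then Lemma 8(b), (6.1), and (6.4) give $\mathcal R\le C(1+\tau)\beta_k^2$ on a subspace of dimension $k$. Otherwise the fourth bound follows from the first. $\Box$

**Corollary 1.** *Under Assumption 1 and with $\alpha=1$,*

$$
\kappa(M_0^{-1}G)\simeq\ell^2\beta^{-2},\qquad
\kappa(M_\ell^{-1}G)\simeq\ell(\ell+\beta^{-2}),
$$

$$
\kappa(M_L^{-1}G)\simeq\kappa(M_S^{-1}G)\simeq\ell(m+\beta^{-2}).
$$

*No other value of $\alpha$ improves any of these by more than a constant factor.*

*Proof.* For every $\alpha$, (7.1) gives

$$
\kappa\ge c\,\ell(\ell+\tau)\left(1+\frac1{(1+\tau)\beta^2}\right).
$$

For $\alpha=1$ the matching upper bound holds, because $1+\tau\le2m$. Take $\tau=0$, $\ell$, and $m$. $\Box$

The choice $\tau=\ell$ is optimal among all subdomain-wise preconditioners.

**Theorem 2.** *Under Assumption 1, every subdomain-wise preconditioner for $G$ satisfies*

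$$
\frac{\lambda_{\max}}{\lambda_k}\ge c\,\ell\left(\ell+\beta_k^{-2}\right),\qquad1\le k\le n.
$$

*In particular, the infimum of $\kappa$ over this class is of order $\ell(\ell+\beta^{-2})$.*

*Proof.* Let $\mu=\sum_Ka_K\mu_K$, with $\mu_K$ from Lemma 7. By part (b), the only terms of (5.2) that can be nonzero belong to the subdomains $\omega_K$ and $\omega_K'$. Let $\Omega_i=\omega_K$. At the nodes of $\partial\Omega_i$, the vector $\mu$ agrees with $a_KB_\Delta w_K'$. By part (a), $(0,B_\Delta w_K')=B_Cw_K'$. Since all terms of (5.2) are nonnegative,

$$
t_i(\mu)=a_K^2\,t_i(B_\Delta w_K')\le a_K^2\langle M^{-1}B_Cw_K',B_Cw_K'\rangle\le a_K^2\,\lambda_{\max}|w_K'|_1^2 .
$$

The same argument applies on $\omega_K'$ with $w_K$. Summing and using part (a), we obtain

$$
\langle M^{-1}(0,\mu),(0,\mu)\rangle\le C\lambda_{\max}\,\ell^{-1}|a|^2. \tag{7.3}
$$

First take $e=e_2$. Then $(0,\mu)\in R_G$ for every $a$, by Lemmas 3 and 7(c). Moreover, $\|(0,\mu)\|_*^2\ge c\ell|a|^2$ by Lemma 7(d). Thus

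$$
\lambda_k\le\lambda_n\le C\lambda_{\max}\,\ell^{-2}. \tag{7.4}
$$

Next take $e=e_1$. The functions $\xi_K=u_K$ satisfy (6.3) with $\rho=C\ell$. If $\rho\beta_k^2\le c_0$, then Lemma 8(b), (6.4), and (7.3) give

$$
\lambda_k\le C\lambda_{\max}\,\ell^{-1}\beta_k^2 .
$$

If $\rho\beta_k^2>c_0$, this inequality follows from (7.4). The two inequalities prove the lower bound, and Corollary 1 gives the last assertion. $\Box$

We now allow both diagonal blocks to be arbitrary global operators, and we also allow a larger coarse space. The proof uses the fact that a block diagonal form does not see the relative sign of its two arguments. The same fact underlies the optimality of block Jacobi scaling in [7].

**Theorem 3.** *Let Assumption 1 hold.*

*(a) The infimum of $\kappa(M^{-1}G)$ over all block diagonal preconditioners is of order*

$$
1+\frac1{m\beta^2}.
$$

*(b) Let $W\subset\widetilde W'\subset\widetilde W$, and let $M^{-1}$ be any block diagonal preconditioner for $G'$. If $\widetilde W'$ contains a function $\xi_K$ satisfying (6.3) for every block, then*

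$$
\kappa(M^{-1}G')\ge\frac c{(m+\rho)\beta^2}.
$$

*(c) If instead $\widetilde W'$ is obtained by adding any $s<n$ primal constraints, then every block diagonal preconditioner satisfies*

$$
\kappa(M^{-1}G')\ge\frac c{m\beta_{s+1}^2}.
$$

*Proof.* *Lower bounds.* In case (b), put $k=1$. In case (c), put $k=s+1$ and $\xi_K=z_K$. In both cases there is a nonzero $q\in\mathcal E_k$ with $u(q)\in\widetilde W'$; in case (c) this follows by counting dimensions. We may assume $m\beta_k^2\le c_0$, since otherwise the assertions follow from $\kappa\ge1$.

By (3.2) and Lemma 8, the vectors $y_0=(g(q),0)$ and $y_1=(g(q),-B_\Delta u(q))$ belong to $R_{G'}$. Since $M^{-1}$ is block diagonal and positive definite, parts (a) and (c) of that lemma give

$$
\frac{\lambda_1\|q\|^2}{16\beta_k^2}\le\langle M^{-1}y_0,y_0\rangle\le\langle M^{-1}y_1,y_1\rangle\le C\lambda_{\max}(m+\rho)\|q\|^2 .
$$

This proves (b) and (c). The case $s=0$, together with $\kappa\ge1$, gives the lower bound in (a).

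*Upper bound.* By Lemma 3, every $\mu\in\Lambda$ is the jump of a function in $\widetilde W_0$, because $g$ can be chosen to make $r(1)=0$. Let $u_\mu$ be the one of least energy. It depends linearly on $\mu$. Define

$$
\langle M^{-1}y,y\rangle=h^{-3}|g|^2+|u_\mu|_1^2 .
$$

For $y\in R_G$ we have $|u_\mu|_1\le\|y\|_*$, so (4.5) gives $\lambda_{\max}\le C$.

Now apply Lemma 3 with $u=u_\mu$. Since $b(u_\mu,q)=b(u_\mu,q_\Gamma)$,

$$
r(q)^2\le C\langle M^{-1}y,y\rangle\,h^3|q_\Gamma|^2 .
$$

It suffices to consider $q$ of zero mean, for which (4.2) gives $h^3|q_\Gamma|^2\le C(1+1/(m\beta^2))|q|_S^2$. By (4.4), $1/\lambda_1\le C(1+1/(m\beta^2))$. $\Box$

**Remark 1.** Part (b) holds with $\rho\le C$ whenever each block contains an interior face whose nodes are involved in no added constraint. A copy of $z_K$ on that face serves as $\xi_K$. All other faces may even be fully assembled.

**Remark 2.** The flux constraints remove this obstruction. Suppose that $\phi(\mu)=0$ for all $\mu\in\Lambda'$. Then (7.2) and (4.1) give $|b(E_D\mu,q)|\le C|E_D\mu|_1|q|_S$. For $y=(g,\mu)\in R_{G'}$, Lemmas 3 and 4 show that $(g,0)\in R_G$ and

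$$
\big|\,\|y\|_*-\|(g,0)\|_*\big|\le C|E_D\mu|_1\le C\ell\|y\|_* .
$$

A block diagonal preconditioner whose form on $R_{G'}$ is $\|(g,0)\|_*^2+|E_D\mu|_1^2$ therefore has $\kappa\le C\ell^2$, independently of $\beta$. Its pressure block requires a global solve, so it is not a practical method. It shows that the lower bound in Theorem 3(a) is caused by the omitted constraints.

## 8 Examples

On a fixed domain with $\beta$ bounded below, the results above confirm the scalability proved in [17], and show that the growth in $H/h$ in (1.1) is exact. The following examples show what happens when the shape or the viscosity varies.

**A duct.** Let $\Omega=(0,4L)\times(0,4)^2$, with $n=L$ blocks and $N=64L$ subdomains. Then

$$
\beta\simeq1/L,\qquad\beta_k\le Ck/L\quad(1\le k\le L).
$$

This behavior is well known [5, 6], and we verify it for the discrete spaces. Friedrichs' inequality on the cross sections gives $|q|_S\le C\|\nabla q\|$. Take $k+1$ hat functions of $x_1$ with integer break points, disjoint supports, and half-width $\lfloor2L/(k+1)\rfloor$. Their combinations of zero mean form a $k$-dimensional space on which $\|\nabla q\|\le C(k/L)\|q\|$. This proves the upper bounds.

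For the lower bound, apply Lemma 1 to the blocks and to their translates by $2e_1$ that lie in $\Omega$. Summing as in Lemma 2 shows that the squared differences of consecutive block means add up to at most $C|q|_S^2$. The discrete Poincaré inequality and (4.1) then give $\|q\|\le CL|q|_S$ for $q$ of zero mean.

The resulting condition numbers are listed in Table 1. For fixed $m$, all of them grow like $N^2$. By Theorem 3(c), a block diagonal preconditioner can reach condition number $\kappa$ only if the number $s$ of added primal constraints satisfies $s+1\ge cN/\sqrt{m\kappa}$.

*Table 1. Condition numbers on the duct, up to absolute constants, with $\alpha=1$.*

| Preconditioner | Condition number |
|---|---|
| Dirichlet | $\ell^2L^2$ |
| lumped, or Stokes extension | $\ell(m+L^2)$ |
| Dirichlet with $\tau=\ell$ (best subdomain-wise) | $\ell(\ell+L^2)$ |
| best block diagonal | $1+L^2/m$ |

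**Two inclusions in a cube.** For scalar problems, vertex and edge constraints with a suitable scaling give bounds that are independent of coefficient jumps between subdomains [15, Section 6.4]. This property does not carry over to block diagonal preconditioners for $G$.

Let $\Omega=(0,8)^3$ and choose two blocks $K_1$ and $K_2$. Let the viscosity $\nu_i$ be $1$ on $\omega_{K_1}$ and $\omega_{K_2}$, and $\nu\ge1$ elsewhere. Section 3 applies with the energy $\sum_i\nu_i|w|^2_{H^1(\Omega_i)}$, and $R_G$ is unchanged. We claim that every block diagonal preconditioner has

$$
\kappa\ge c\,\nu/m .
$$

Let $\zeta_j$ be the restriction of $2E_SB_\Delta z_{K_j}$ to $\omega_{K_j}$. It belongs to $\widetilde W_0$ and has unit flux. By Lemma 5 and (6.1), its energy is at most $Cm$. Put $w=\zeta_1-\zeta_2$ and $B_Cw=(g,\mu)$. Since $b(w,1)=0$, the vector $y_0=(g,0)$ belongs to $R_G$. As in the proof of Theorem 3,

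$$
\langle M^{-1}y_0,y_0\rangle\le\langle M^{-1}B_Cw,B_Cw\rangle\le Cm\lambda_{\max}.
$$

Let $q$ be trilinear on each subdomain, with value one at the vertices of $\omega_{K_1}$ and zero at all other subdomain vertices. Its gradient has zero mean and is supported in the shell $D$ of 26 subdomains around $\omega_{K_1}$. Any $v\in\widetilde W_0$ with $B_Cv=y_0$ is continuous and satisfies $b(v,q)=b(w,q)=-1$. Poincaré's inequality gives

$$
1=\left|\int_D\nabla q\cdot(v-\bar v_D)\right|\le C|v|_{H^1(D)} .
$$

The viscosity in $D$ is $\nu$, so $\|y_0\|_*^2\ge c\nu$. Hence $\lambda_1\le Cm\lambda_{\max}/\nu$, which proves the claim.
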